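# Two-Sample Covariance Matrix Testing Under Arbitrary Dependence: A Detection Boundary With Infinitely Many Phases

Claude

*Autonomous unpublished manuscript*

This article determines how small a difference between two high-dimensional normal covariance matrices can be detected when the dependence they share is unknown and unrestricted. The difference has about $d$ randomly located entries $\pm\delta$ in each row. For sample size $n$, dimension $p$ at most polynomial in $n$, and $1\le d\le p$, the minimax detection boundary is shown to be

$$n\delta^2\asymp\min_{k=2,4,6,\dots}\left\{\frac{\max(1,\,p/n^{k-1})}{d}\right\}^{2/k},$$

with no logarithmic loss. If one matrix is known, the boundary is $n\delta^2\asymp1/d$. The two-sample problem can thus be polynomially harder than the one-sample problem, and a new phase begins each time $p$ passes an odd power of $n$. The boundary is attained adaptively by a self-normalized tensor test whose level is guaranteed in finite samples. The lower bound uses weak factors whose loadings carry random cumulant tensors. When $\log p$ grows faster than $(\log n)^2$, the maximum test of Cai, Liu, and Xia is shown to be optimal within a factor $\sqrt{\log n}$ at every level of sparsity.

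KEY WORDS: Hidden factors; Legendre transform; Minimax testing; Nuisance parameter; Phase transition.

## 1. INTRODUCTION

Deciding whether two populations have the same covariance matrix is a classical task of multivariate analysis (Anderson 2003). In genomics it is used to find changes in coexpression between two conditions. The dimension $p$ then far exceeds the sample size $n$. The matrices $\Sigma_1$ and $\Sigma_2$ may be dense and impossible to estimate, and only their difference $\Delta=\Sigma_2-\Sigma_1$ is expected to be simple.

Two families of high-dimensional tests are in common use. Schott (2007) and Li and Chen (2012) estimated the Frobenius norm of $\Delta$. Cai, Liu, and Xia (2013) used the largest standardized entry of the difference of the sample covariance matrices. Their test detects one entry of order $\sqrt{\log p/n}$ with no condition on the correlations, and they proved this rate optimal for differences with at most $p^r$ nonzero entries, $r<1/2$. Chang et al. (2017) calibrated the maximum under general dependence. Chen, Guo, and Qiu (2019) studied thresholding tests under mixing conditions, He et al. (2021) introduced unbiased estimators of $\sum_{i,j}\Delta_{ij}^k$, and Shu and Zhu (2026) transformed the data before forming a sum of squares. Optimality results for the one-sample problem include Cai and Ma (2013), Chen, Qiu, and Zhang (2023), and Hansen, Ploberger, and Tong (2026).

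This literature suggests using the maximum when few entries change and the Frobenius norm when many do. However, the lower bounds known to us fix one of the two matrices, usually at the identity. They do not measure the cost of the feature that distinguishes the two-sample problem, namely that the common matrix is unknown.

The goal of this article is to find that cost. We test

$$H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_2=\Sigma_1+\Delta,\tag{1}$$

where $\Sigma_1$ has bounded variances and arbitrary dependence, and $\Delta$ has on average about $d$ changes $\pm\delta$ per row, placed at random. We prove that the detection boundary is $n\delta^2\asymp\psi$, where

$$\psi=\min_{k=2,4,6,\dots}\left\{\frac{\max(1,\,p/n^{k-1})}{d}\right\}^{2/k}.\tag{2}$$

The $k$th term is attained by a test aimed at $\sum_{i,j}\Delta_{ij}^k$. For $p\le n$, squares are optimal and nothing is lost by not knowing $\Sigma_1$. Beyond $p=n$ the unknown dependence begins to mask the squares, and fourth powers take over. These are masked in turn beyond $p=n^3$, sixth powers beyond $p=n^5$, and so on. For example, if $p=n^2$ and $d=n$, the smallest detectable $\delta$ has order $n^{-3/4}$. It has order $n^{-1}$ when $\Sigma_1$ is known, while the guarantee for the maximum test starts at $\sqrt{\log p/n}$.

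When $p$ grows faster than every power of $n$, every fixed order is masked. We show that if $\log p\gg(\log n)^2$, no test improves on the maximum by more than a factor of order $\sqrt{\log n}$, even when most entries change.

A gap between one-sample and two-sample testing is known for discrete distributions, where heavy atoms shared by the two populations hide their difference (Valiant 2011; Chan et al. 2014). That work suggested looking for a masking nuisance here, although the construction is different. For means, Hall and Jin (2010) showed that known correlation helps detection. Aoshima and Yata (2018) removed leading principal components before testing, and Wang (2026) quantified the power that tests based on one nonnegative quadratic form lose when those components are unknown. Our test combines the removal of leading components with the power sums of He et al. (2021), but the removal takes place in a tensor space. Our lower bound borrows integration by parts against a prior from the van Trees inequality (Gill and Levit 1995), and the projection of scores under convolution from Stam (1959).

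Section 2 defines the test. Section 3 establishes its size, power, and optimality, and compares it with other tests. Section 4 treats ultra-high dimensions, and Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. THE TESTING PROCEDURE

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent iid samples. We remove the unknown means by passing to $(X_{2l-1}-X_{2l})/\sqrt2$ and $(Y_{2l-1}-Y_{2l})/\sqrt2$, which we call the centered observations. The Euclidean norm of a vector or tensor is written $|\cdot|$.

Fix an even integer $k$. Form $k$ disjoint *slots*, each containing $m$ centered observations from each sample. Let $x_{it}\in\mathbb R^{2m}$ be the values of variable $i$ in slot $t$, divided by $\sqrt m$. Label its coordinates $(l,s)$, where $1\le l\le m$, and $s=-1$ for the first sample and $s=1$ for the second. Let $J$ be the diagonal matrix with entries $s$. Then $x_{it}^TJx_{jt}$ is unbiased for $\Delta_{ij}$.

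Put $[k-1]=\{1,\dots,k-1\}$ and

$$x_{iS}=\bigotimes_{t\in S}x_{it}\quad(S\subseteq[k-1]),\qquad w_i=x_{i1}\otimes\cdots\otimes x_{i,k-1}.$$

If $M_0=\sum_iw_i\otimes x_{ik}$, then $\langle M_0,J^{\otimes k}M_0\rangle$ is unbiased for $\sum_{i,j}\Delta_{ij}^k$. Its null fluctuation is governed by $|M_0|^2$, which has order $p$ for independent variables but order $p^2$ under a strong common factor. We therefore project out the directions responsible for this inflation.

Draw independent uniform signs $\varepsilon_i$. Let $\mathcal R=\{i:\varepsilon_i=-1\}$ be the reference variables and $\mathcal T=\{i:\varepsilon_i=1\}$ the test variables. Let $\mathcal V\subseteq(\mathbb R^{2m})^{\otimes(k-1)}$ be the span of the following tensors.

1. The eigenvectors of $W_{\mathcal R}=\sum_{i\in\mathcal R}w_iw_i^T$ whose eigenvalues exceed $8\,\mathrm{tr}(W_{\mathcal R})/m^{k-1}$.
2. For each nonempty $S\subseteq[k-1]$, all products of $z_S=\sum_{i\in\mathcal R}x_{iS}$ in the slots $S$ with an arbitrary tensor in the slots $[k-1]\setminus S$.

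Let $R$ be the orthogonal projection onto $\mathcal V^\perp$, and set

$$M=\sum_{i\in\mathcal T}(Rw_i)\otimes x_{ik}.$$

For $\mathbf l=(l_1,\dots,l_k)\in[m]^k$ define

$$\omega_{\mathbf l}=\sum_{s\in\{-1,1\}^k}s_1\cdots s_k\,M^2_{(l_1,s_1),\dots,(l_k,s_k)},\qquad Z_k=\frac{\sum_{\mathbf l}\omega_{\mathbf l}}{(\sum_{\mathbf l}\omega_{\mathbf l}^2)^{1/2}}.\tag{3}$$

We set $Z_k=0$ if the denominator vanishes or $m=0$. The numerator equals $\langle M,J^{\otimes k}M\rangle$.

Let $k_0$ be the smallest even integer $k\ge2$ with $p\le n^{k-1}$. Given an integer $b\ge1$, form $b$ disjoint groups of $\lfloor p/b\rfloor$ variables, and $b$ disjoint batches of $n'=\lfloor n/(2b)\rfloor$ centered observations from each sample. Compute $Z_{k,j}$ from group $j$ and batch $j$ by (3), with $m=\lfloor n'/k\rfloor$. The test is

$$\Phi_{\alpha,b}=I\Big\{\max_{1\le j\le b}\ \max_{k=2,4,\dots,k_0}Z_{k,j}\ge(bk_0/\alpha)^{1/2}\Big\}.\tag{4}$$

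It does not use $d$, $\delta$, or any information on $\Sigma_1$. Since $(2m)^{k-1}\le pn^2$, it can be computed in time polynomial in $n$ and $p$.

## 3. THEORETICAL ANALYSIS OF SIZE AND POWER

### 3.1 Definitions and Assumptions

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Limits are taken as $n,p\to\infty$. Except in Theorem 1, the populations are normal with arbitrary means. For a fixed $K>1$, define

$$\mathcal C(K)=\{\Sigma:\ \Sigma\succeq I,\ \max_i\sigma_{ii}\le K\}.$$

Thus $\Sigma-I$ is any nonnegative definite matrix with diagonal at most $K-1$. The identity leaves room for a perturbation of either sign.

The difference $\Delta$ is symmetric with zero diagonal, and

$$\Delta_{ij}=\delta(N_{ij}-N'_{ij}),\qquad i<j,\tag{5}$$

where all $N_{ij},N'_{ij}$ are independent Poisson variables with mean $d/(2p)$. Equivalently, a Poisson number of changes $\pm\delta$, with mean $d(p-1)/2$, are added at independent uniform positions.

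We use the following conditions.

**(A1).** $0<d\le p$, $d\delta^2\le1$, and $\mathsf P(\|\Delta\|>1/4)\to0$.

**(A2).** $d\ge1$ and $p\le n^\gamma$ for a constant $\gamma>0$.

Condition (A1) keeps $\Sigma+\Delta$ positive definite with probability tending to one. It holds if $\delta\{\sqrt d+(\log p)^2\}$ is below a small absolute constant. This follows by truncating the entries at $\delta\log p$ and applying Corollary 3.12 of Bandeira and van Handel (2016).

A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $\Sigma_1=\Sigma_2\in\mathcal C(K)$. Its power is

$$\mathrm{Pow}(\Phi)=\inf_{\Sigma\in\mathcal C(K)}\mathsf E\big[\mathsf P_{\Sigma,\Sigma+\Delta}(\Phi=1)\ \big|\ \|\Delta\|\le1/4\big],$$

where the infimum also runs over the means.

*Remark 1.* Random locations are standard in the study of detection boundaries (Donoho and Jin 2004), and Cai, Liu, and Xia (2013) used them in their simulations. Some such restriction is needed if pooling entries is to give more than a logarithmic gain. Indeed, let $\Sigma=I+(K-1)vv^T$ and $\Delta=\delta vv^T$ with $v\in\{0,\pm1\}^p$. The populations then differ only in their variance along $v$, by a ratio at most $1+\delta/(K-1)$. They cannot be distinguished when $n\delta^2\to0$, however many entries change.

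### 3.2 Size and Optimality

The size is controlled without normality or asymptotic approximation.

**Theorem 1.** If the two populations have the same distribution up to a shift, then $\mathsf P(\Phi_{\alpha,b}=1)\le\alpha$ for all $n$, $p$, and $b$.

The next two theorems identify the detection boundary. Their constants depend only on $\alpha,\beta,\gamma$, and $K$.

**Theorem 2.** Suppose that (A1) and (A2) hold, and let $\alpha,\beta\in(0,1)$. There are constants $b$ and $L$ such that $n\delta^2\ge L\psi$ implies

$$\mathrm{Pow}(\Phi_{\alpha,b})\ge1-\beta$$

for all large $n$ and $p$.

**Theorem 3.** Suppose that (A1) and (A2) hold, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is a constant $c_0>0$ such that, if $n\delta^2\le c_0\psi$, then for all large $n$ and $p$ every level $\alpha$ test $\Phi$ satisfies

$$\mathrm{Pow}(\Phi)\le1-\beta.$$

For a suitable constant $C$, this remains true if level and power are both computed only over those $\Sigma\in\mathcal C(K)$ with

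$$\mathrm{rank}(\Sigma-I)\le Cn,\qquad\max_{i\ne j}|\sigma_{ij}|\le C\sqrt{\log p/n}.\tag{6}$$

By (6), the difficulty is not caused by strongly correlated variables. The least favorable matrices satisfy the weak dependence condition (C1) of Cai, Liu, and Xia (2013).

The exponent $k-1$ in (2) has the following origin. A distribution of factor loadings in dimension of order $n$ can carry a random $k$th cumulant tensor with entries of order $n^{-(k-1)/2}$. An average over $p$ variables measures such an entry with error $p^{-1/2}$. When $p>n^{k-1}$, the unknown cumulant dominates the sampling error, and it inflates the noise in a statistic of order $k$ by $p/n^{k-1}$.

### 3.3 Comparison With Other Tests

The natural benchmark is a test that knows $\Sigma_1$.

**Proposition 1.** Suppose that (A1) and (A2) hold, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $L,c_0>0$ such that the following hold for all large $n$ and $p$.

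(i) If $n\delta^2\ge L/d$, then for every known $\Sigma_1\in\mathcal C(K)$ some level $\alpha$ test has power at least $1-\beta$.

(ii) If $n\delta^2\le c_0/d$ and $\Sigma_1=I$ is known, then every level $\alpha$ test has power at most $1-\beta$.

The cost of not knowing $\Sigma_1$ is therefore the factor $d\psi$ in $\delta^2$. It equals one for $p\le n$. For $p>n$, the terms of (2) with $k<k_0$ equal $(pn/d)^{2/k}/n^2$ and decrease in $k$, so

$$\psi=\min\Big\{d^{-2/k_0},\ \big(p/(n^{k_0-3}d)\big)^{2/(k_0-2)}\Big\}.$$

Table 1 shows the first steps of the resulting staircase.

*Table 1. Order of the smallest detectable $\delta$ when $d=n$*

| Dimension | Optimal $k$ | $\Sigma_1$ unknown | $\Sigma_1$ known |
|---|---|---|---|
| $p=n$ | 2 | $n^{-1}$ | $n^{-1}$ |
| $n^{3/2}\le p\le n^3$ | 4 | $n^{-3/4}$ | $n^{-1}$ |
| $n^{10/3}\le p\le n^5$ | 6 | $n^{-2/3}$ | $n^{-1}$ |
| $n^{21/4}\le p\le n^7$ | 8 | $n^{-5/8}$ | $n^{-1}$ |

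The statistic of Li and Chen (2012) has mean $\|\Delta\|_F^2\approx pd\delta^2$ and null standard deviation of order $\mathrm{tr}(\Sigma_1^2)/n$. The latter can be of order $p^2/n$ on $\mathcal C(K)$, which exceeds every mean allowed by (A1) when $p\gg n$. Theorem 3 shows that no factor adjustment or recalibration can restore the rate $1/d$ when $d\psi\to\infty$.

In the power analysis of He et al. (2021), carried out under weak dependence, higher orders are preferred only for sparse alternatives. Here they are needed for alternatives with far more than $p$ nonzero entries, and the best order is determined to within two by $\log p/\log n$.

## 4. THE MAXIMUM TEST IN ULTRA-HIGH DIMENSIONS

Cai, Liu, and Xia (2013) allow $\log p=o(n^{1/5})$. In that range their Proposition 1 bounds the size of the maximum test by $-\log(1-\alpha)+o(1)$ on $\mathcal C(K)$. Their Theorem 2 shows that its power against (5) tends to one if $pd\to\infty$ and $n\delta^2\ge64K^2\log p$. This guarantee uses a single changed entry. The next result shows that all the other changes together are of little help.

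**Theorem 4.** Suppose that (A1) holds, $(\log n)^2=o(\log p)$, and $\log p=o(n)$. There is a constant $c>0$, depending only on $K$, such that if

$$n\delta^2\le c\,\frac{\log p}{\log n},$$

then every sequence of level $\alpha$ tests satisfies $\mathrm{Pow}(\Phi)\le\alpha+o(1)$.

No sparsity is assumed in Theorem 4. Whenever both results apply, the maximum test detects a value of $\delta$ within a factor $O(\sqrt{\log n})$ of the smallest detectable one.

## 5. DISCUSSION

The results extend to sample sizes $n_1\asymp n_2$. One uses the smaller size for the test and the larger for the lower bounds, which changes $\psi$ by a bounded factor.

Theorems 2 and 3 determine the rate but not the sharp constant. The splitting in Section 2 is designed for the proof, the resulting constants are large, and no claim is made about power at small sample sizes. The power theory uses normality and the symmetry of the signs in (5). We have not determined whether the factor $\log n$ in Theorem 4 can be removed.

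## 6. PROOFS

The letters $c,C$ denote positive constants that may change from line to line. We write $u=n\delta^2$.

### 6.1 Technical Lemmas

The lemmas stated here are proved in Section 6.4. The first two are used for the upper bound.

**Lemma 1.** If $\mathsf EW=0$ and $0<\mathsf EW^4<\infty$, then $\mathsf P(W\ge0)\ge(\mathsf EW^2)^2/(4\mathsf EW^4)$. If $W$ is a polynomial of degree at most $l$ in jointly normal variables, then $\mathsf P(W\ge\mathsf EW)\ge9^{-l}/4$.

**Lemma 2.** Let $N_j$ be finitely many independent variables, each the difference of two independent Poisson variables with mean $\lambda/2\le1/2$. Let $g_j$ be polynomials of degree at most $k$, with $g_j(0)=0$ and coefficients bounded by $\rho$. Then $W=\sum_jg_j(N_j)$ satisfies $\mathsf P(W\ge\mathsf EW-C_k\rho)\ge1/16$.

For the lower bounds, take the means to be zero and regard the data as a $2n\times p$ matrix. Let $\partial_i$ be the gradient in the $n$ second-sample coordinates of column $i$, and put

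$$\mathcal L_k=\sum_{i\ne j}(\partial_i\cdot\partial_j)^k.$$

Let $\Gamma$ be a random nonnegative definite matrix, independent of $\Delta$. We consider three mixtures over $\Gamma$:

- $P_0$ is the law of the data when $\Sigma_1=\Sigma_2=I+\Gamma$.
- $P_1$ is the law when $\Sigma_1=I+\Gamma$ and $\Sigma_2=\Sigma_1+\Delta$, with $\Delta$ conditioned on $\|\Delta\|\le1/4$.
- $Q$ is the density when $\Sigma_1=\Sigma_2=I/2+\Gamma$.

**Lemma 3.** Suppose that (A1) holds and $\delta\le1/4$. Then

$$\mathrm{TV}(P_0,P_1)\le\sum_{k=2,4,\dots}t_k+o(1),\qquad t_k=\frac{d\delta^k}{p\,k!}\|\mathcal L_kQ\|_{L^1}.$$

Whatever the law of $\Gamma$,

$$t_k\le2d(2\delta)^k\binom{n+k-1}{k}^{1/2}\le2d(4u)^{k/2}.\tag{7}$$

We improve on (7) for small $k$ by choosing $\Gamma$. Put $r=4n$. A *loading model* consists of a prior density $\pi(T)$ on a Euclidean space and densities $f_T$ on $\mathbb R^r$. Given $\kappa>0$, it generates the matrix $\kappa^2V^TV/r$, where $T\sim\pi$ and the columns $v_1,\dots,v_p$ of $V$ are conditionally iid from $f_T$.

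We say that the model *hides order $k$ with constants $(a,\zeta)$* if $T$ has a block of coordinates $T_k\in(\mathbb R^r)^{\otimes k}$ such that

$$\nabla_v^kf_T=\nabla_{T_k}f_T+e_Tf_T,\qquad\mathsf E|e_T(v_1)|^2\le\zeta,\qquad\mathsf E(\nabla_{T_k}\log\pi)(\nabla_{T_k}\log\pi)^T\preceq aI.\tag{8}$$

In the models used below, $f_T(v)$ is smooth, and it and the derivatives involved have Gaussian tails uniformly in $T$. The prior $\pi$ is Lipschitz with integrable gradient. These properties justify the integrations by parts and are taken as part of the definition.

**Lemma 4.** Let $k\le n$ be even. Suppose that $\Gamma$ is a sum of independent nonnegative definite matrices, two of which are generated by the same model hiding order $k$ with constants $(a,\zeta)$. Then, with $C$ depending only on $\kappa$,

$$\|\mathcal L_kQ\|_{L^1}\le(Ck)^k\,p\,n^{k/2}\Big\{\frac ap+\Big(\frac{\zeta}{n^k}\Big)^{1/2}+\frac1{\sqrt p}\Big\}.$$

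The last lemma contains the main construction.

**Lemma 5.** Fix an even $k$. For every $0<\tau\le1/2$ there is a loading model that hides order $k$ with

$$a=Cn^{k-1}/\tau^2,\qquad\zeta=C\tau^2n^{k-1}I\{k\ge4\}+Ce^{-cn},$$

where $c,C$ depend only on $k$. Each $f_T$ is even and satisfies $-\nabla^2\log f_T\succeq\frac23I$.

### 6.2 Proofs of Theorems 1 and 2

Both proofs use the following equivariance. If every $x_{it}$ is replaced by $O_tx_{it}$, with $O_t$ orthogonal, then $M$ is replaced by $(O_1\otimes\cdots\otimes O_k)M$.

**Proof of Theorem 1.** Exchanging the $l$th observations of the two samples in slot $t$ preserves the law of the data. By equivariance, it changes the sign of $\omega_{\mathbf l}$ if $l_t=l$ and leaves it unchanged otherwise. Hence $(\omega_{\mathbf l})$ has the same law as $(\eta_{1l_1}\cdots\eta_{kl_k}\omega_{\mathbf l})$, where the $\eta_{tl}$ are independent uniform signs. The products of signs are orthonormal, so $\mathsf EZ_k^2\le1$. Chebyshev's inequality and a union bound finish the proof. $\square$

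**Proof of Theorem 2.** Since $d\ge1$, the minimum in (2) is attained at some $k\le k_0\le\gamma+3$. Fix this $k$, and take $L\ge1$. We first check that, for large $p$,

$$p\delta^{k-2}\ge L.\tag{9}$$

This is clear for $k=2$. For $k\ge4$ we have $p>n^{k-3}$. If $k=4$, then $d\psi\le p/n$ and $d\psi^2\ge1$, so $\psi\ge n/p$ and $p\delta^2\ge L$. If $k\ge6$, then $p\ge n^{k/2}$ and

$$p\delta^{k-2}=\frac{p}{n^{k/2}}\cdot\frac{du^{k/2}}{d\delta^2}\ge L.$$

We now study one group and its batch. Until Step 5, $\Sigma$ and $\Delta$ denote the corresponding submatrices, $\Delta$ is not conditioned, and $\mathcal E=\{\|\Delta\|\le1/4\}$. Then $\mathsf P(\mathcal E)\to1$. Constants may depend on $b,\gamma,K$ but not on $L$ or $\Sigma$. Put $q=9^{-2k}/4$.

*Step 1: The denominator.* Write

$$M=\sum_{i\in\mathcal R}(Rw_i)\otimes x_{ik}+(R\otimes I)\sum_i\varepsilon_i\,w_i\otimes x_{ik}.$$

The squared norm of the first term is at most

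$$\|RW_{\mathcal R}R\|\sum_i|x_{ik}|^2\le8m^{1-k}\sum_i|w_i|^2\sum_i|x_{ik}|^2.$$

Averaging over the signs bounds the mean squared norm of the second term by $\sum_i|w_i|^2|x_{ik}|^2$. Given $\Delta$, the slots are independent and $\mathsf E|x_{it}|^2\le2K$. Thus on $\mathcal E$,

$$\mathsf E(|M|^2\mid\Delta)\le Cp\max(1,p/n^{k-1}).$$

The law of the data is invariant under independent rotations of the two halves of each slot. For $\theta$ uniform on the unit sphere of $\mathbb R^m$ and any matrix $A$, we have $\mathsf E|A\theta|^4\le3\|A\|_F^4/m^2$. Apply this once in each slot. By equivariance, every entry of $M/|M|$ has fourth moment at most $(3/m^2)^k$, with the convention $0/0=0$. The Cauchy–Schwarz inequality in (3) then gives $\mathsf E(\sum\omega_{\mathbf l}^2/|M|^4\mid\Delta)\le(12/m)^k$. By Markov's inequality,

$$\Big(\sum_{\mathbf l}\omega_{\mathbf l}^2\Big)^{1/2}\le Cn^{-k/2}p\max(1,p/n^{k-1})\tag{10}$$

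on $\mathcal E$, except on an event of probability at most $q/130$.

*Step 2: A conditional mean.* Write $\Delta=\Delta^{\mathcal T}+\Delta^0$, where $\Delta^{\mathcal T}$ keeps the entries in $\mathcal T\times\mathcal T$. Let $I_{\mathcal T}$ be the coordinate projection on $\mathcal T$. On $\mathcal E$ we have $\|\Delta^{\mathcal T}\|\le1/4$ and $\|\Delta^0\|\le1/2$. In the slots $t<k$, we may therefore generate each second-sample observation as the sum of independent vectors with laws

$$N(0,\Sigma+\Delta^0-I_{\mathcal T}/2)\quad\text{and}\quad N(0,I_{\mathcal T}/2+\Delta^{\mathcal T}).$$

Generate the first summand in this way whenever $\|\Delta^0\|\le1/2$, and set it to zero otherwise.

Let $y_{it}$ be $x_{it}$ with the second summands omitted. Let $\mathcal F$ be generated by the signs, $\Delta^0$, and all $y_{it}$ with $t<k$. Then $R$ is $\mathcal F$-measurable, because $x_{it}=y_{it}$ for $i\in\mathcal R$. Given $\mathcal F$, the entries of $\Delta^{\mathcal T}$ still have the independent laws (5).

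Let $P=(I+J)/2$ and $B=RJ^{\otimes(k-1)}R$. The numerator in (3) is

$$N=\sum_{i,j\in\mathcal T}(w_i^TBw_j)(x_{ik}^TJx_{jk}).$$

On $\mathcal E$, the slots are independent given $(\mathcal F,\Delta)$. The last factor has conditional mean $\Delta_{ij}$, which is zero for $i=j$. For distinct $i,j\in\mathcal T$ and $t<k$,

$$\mathsf E(x_{it}x_{jt}^T\mid\mathcal F,\Delta)=y_{it}y_{jt}^T+\Delta_{ij}P/m.$$

Expanding the product over slots shows that $\mathsf E(N\mid\mathcal F,\Delta)=\mu$ on $\mathcal E$, where

$$\mu=\sum_{S\subseteq[k-1]}\ \sum_{i\ne j\in\mathcal T}\Delta_{ij}^{\,k-|S|}\,y_{iS}^TB_S\,y_{jS}.\tag{11}$$

Here $y_{iS}=\bigotimes_{t\in S}y_{it}$, and $B_S$ is the partial trace of $B$ against $P/m$ in each slot outside $S$.

Each $B_S$ is an average of compressions of $B$, so it is symmetric and $\|B_S\|\le1$. For nonempty $S$, the definition of $\mathcal V$ gives $B_Sz_S=0$. For large $n$,

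$$\dim\mathcal V\le m^{k-1}/8+Cm^{k-2}\le m^{k-1}/4.$$

The nuclear norm of $B-J^{\otimes(k-1)}$ is at most $2\dim\mathcal V$, and $\mathrm{tr}(JP)=m$. Hence the scalar $B_\emptyset$ satisfies

$$B_\emptyset=m^{1-k}\,\mathrm{tr}(BP^{\otimes(k-1)})\ge1/2.$$

*Step 3: A good event.* Let $\mathcal G\in\mathcal F$ be the event that $|\mathcal T|\ge\lfloor p/b\rfloor/3$, all $|y_{it}|^2\le4K$, and

$$\Big|\sum_{i\in\mathcal T}y_{iS}-z_S\Big|^2\le C_1p\quad\text{for all nonempty }S.\tag{12}$$

The first two requirements hold with probability tending to one, by binomial and chi-squared tail bounds. On $\mathcal E$, the tensor in (12) equals $\mathsf E(\sum_i\varepsilon_ix_{iS}\mid\mathcal F,\Delta)$. Given $\Delta$, the observed data are independent of the signs. By Jensen's inequality, the left side of (12) thus has expectation at most $Cp$ on $\mathcal E$. For a large enough $C_1$ we obtain $\mathsf P(\mathcal G)\ge1/2$.

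*Step 4: The numerator.* Split (11) as $\mu=\mu_e+\mu_o$, according to whether $|S|$ is even or odd. On $\mathcal G$, the identity $B_Sz_S=0$ and (12) give

$$\Big|\sum_{i\ne j\in\mathcal T}y_{iS}^TB_Sy_{jS}\Big|\le Cp\qquad(S\ne\emptyset).$$

Also $\mathsf E\Delta_{ij}^k\ge d\delta^k/p$, and $\mathsf E\Delta_{ij}^l\le Cd\delta^2/p$ for even $2\le l\le k$, since $\delta\le1$. Therefore on $\mathcal G$,

$$\mathsf E(\mu_e\mid\mathcal F)\ge cpd\delta^k-Cd\delta^2.$$

Given $\mathcal F$, Lemma 2 applies to $\mu_e$ with $\rho=C\delta^2$. Replacing $\Delta^{\mathcal T}$ by $-\Delta^{\mathcal T}$ preserves $\mu_e$ and reverses $\mu_o$. So on $\mathcal G$, with conditional probability at least $1/32$, both $\mu_o\ge0$ and $\mu_e\ge\mathsf E(\mu_e\mid\mathcal F)-C\delta^2$.

By (9) and $d\ge1$, these inequalities imply $\mu\ge cpd\delta^k$ once $L$ is large. Hence

$$\mathsf P(\mathcal E,\ \mu\ge cpd\delta^k)\ge1/64-o(1)\ge1/65.$$

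Given $(\mathcal F,\Delta)$, the numerator $N$ is a polynomial of degree at most $2k$ in normal variables. Lemma 1 yields $\mathsf P(\mathcal E,\ N\ge cpd\delta^k)\ge q/65$. Together with (10), this shows that with probability at least $q/130$, the event $\mathcal E$ holds and

$$Z_k\ge\frac{c\,du^{k/2}}{\max(1,p/n^{k-1})}=c\,(u/\psi)^{k/2}\ge cL.\tag{13}$$

*Step 5: Repetition.* Under the unconditioned law (5), the $b$ trials just described are independent. They use disjoint entries of the full difference matrix and disjoint observations. The success probability $q/130$ does not depend on $b$.

Choose $b$ so that $(1-q/130)^b\le\beta/2$ for every even $k\le\gamma+3$. Then choose $L$ so large that (13) implies rejection in (4). Conditioning the full difference matrix on $\|\Delta\|\le1/4$ changes probabilities by $o(1)$. All bounds are uniform over $\mathcal C(K)$. $\square$

### 6.3 Proofs of the Other Results

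**Proof of Theorem 3.** Suppose that $u\le\theta\psi$ with $\theta\le1/16$. Then

$$u\le\theta,\qquad du\le n,\qquad du^{k/2}\le\theta\max(1,p/n^{k-1})\quad\text{for every even }k.\tag{14}$$

For each even $k<k_0$, take two independent matrices generated by the model of Lemma 5. Use $\kappa^2=(K-1)/(9k_0)$ and

$$\tau_k=\begin{cases}1/2,&k=2\text{ or }k=k_0-2,\\ n^{-1/2},&4\le k\le k_0-4.\end{cases}$$

Let $\Gamma$ be the sum of all these independent matrices. If $k_0=2$, put $\Gamma=0$.

We use the standard concentration property of strongly log-concave laws (Ledoux 2001). If $-\nabla^2\log f\succeq\frac23I$, then $f$ has covariance at most $\frac32I$, and a 1-Lipschitz function exceeds its mean by $z$ with probability at most $e^{-z^2/3}$. The loadings are centered, so $\mathsf P(|v_i|\ge3\sqrt r)\le e^{-cr}$. Conditioning on $T$ and $v_j$ also gives $\max_{i\ne j}|v_i^Tv_j|\le C\sqrt{r\log p}$ with probability tending to one. Hence $I+\Gamma$ belongs to $\mathcal C(K)$ and satisfies (6) with probability tending to one.

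It remains to bound the sum in Lemma 3. By (7) and (14),

$$\sum_{k\ge k_0}t_k\le Cdu^{k_0/2}\le C\theta.$$

For $k<k_0$ we have $p>n^{k-1}$. Lemmas 4 and 5, with $e^{-cn}=O(p^{-1/2})$, give

$$t_k\le Cdu^{k/2}\Big\{\frac{n^{k-1}}{p\tau_k^2}+\frac{\tau_k}{\sqrt n}I\{k\ge4\}+\frac1{\sqrt p}\Big\}.\tag{15}$$

The last term contributes at most $C\sqrt\theta$, because

$$du^{k/2}\le du\le\min(\theta p/n,\,n)\le\sqrt{\theta p}.$$

The other two terms are handled in three cases.

- If $k=2$, only the first is present. It contributes at most $C\theta$ by (14).
- If $4\le k\le k_0-4$, then $p>n^{k+1}$, and both terms are at most $1/n$. They contribute at most $Cdu^{k/2}/n\le Cu\le C\theta$.
- If $k=k_0-2\ge4$, the first contributes at most $C\theta$ by (14). The second contributes at most $C\sqrt\theta$, since
$$du^{k/2}=(du^{k_0/2})^{1-2/k}(du)^{2/k}\le\theta^{1-2/k}n^{2/k}\le\sqrt{\theta n}.$$

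Thus $\mathrm{TV}(P_0,P_1)\le C\sqrt\theta+o(1)$. Averaging over the prior shows that every level $\alpha$ test has power at most $\alpha+C\sqrt\theta+o(1)$, over either class in the theorem. Take $c_0=\theta$ sufficiently small. $\square$

**Proof of Theorem 4.** Let $k_1=\lfloor c_1\log p/\log n\rfloor$, with $c_1$ to be chosen. Then $k_1\le n$ and $k_1/\log n\to\infty$. The constants $C$ and $C_1$ below do not depend on $c_1$.

Let $\varphi$ be the standard normal density on $\mathbb R^r$, and for even $k$ put $H_k=\nabla^k\varphi/\varphi$. Let $h_k$ be $H_k(t)I\{|t|^2\le4r\}$ minus its mean under $\varphi$. The explicit form of the Hermite tensors and the chi-squared tail bound give, for even $k\le k_1$,

$$\sup_t|h_k(t)|\le n^{Ck},\qquad\int|H_k|^2\varphi\le n^{Ck},\qquad\int|H_k-h_k|^2\varphi\le n^{Ck}e^{-cn}.$$

Let $T=(T_k)$, over even $k\le k_1$, have independent entries with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$. This density has Fisher information $O(\rho^{-2})$. Take $\rho=p^{-1/4}n^{-C_1k_1}$, with $C_1$ so large that $g_T=\sum_k\langle T_k,h_k\rangle$ satisfies $|g_T|\le p^{-1/4}$.

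Define $f_T=\{(1+g_T)\varphi\}*\varphi$, the density of $v=t+t'$ with independent summands. Then

$$\nabla^kf_T-\nabla_{T_k}f_T=\{(H_k-h_k)\varphi\}*\varphi+(g_T\varphi)*(H_k\varphi).$$

So the identity in (8) holds with

$$e_T(v)=\mathsf E\Big[\frac{(H_k-h_k)(t)+g_T(t)H_k(t')}{1+g_T(t)}\ \Big|\ v,T\Big].$$

By Jensen's inequality and $\log p=o(n)$, this single model hides every even order $k\le k_1$, with $a=n^{Ck_1}p^{1/2}$ and $\zeta=n^{Ck_1}p^{-1/2}$.

Let $\Gamma$ be the sum of two independent matrices generated by the model, with $\kappa^2=(K-1)/18$. Since $f_T\le2\,\varphi*\varphi$, we have $I+\Gamma\in\mathcal C(K)$ with probability tending to one. Lemma 4 and $d\delta^2\le1$ give

$$\sum_{k\le k_1}t_k\le k_1n^{Ck_1}p^{-1/4}\to0$$

if $c_1$ is small.

For $k>k_1$, use (7) and $\binom{n+k-1}{k}\le\{e(1+n/k)\}^k$. This gives $t_k\le2d\varrho^{k/2}$, where $\varrho=8eu/k_1$. If the constant $c$ in the theorem is small, then $\varrho\le1/4$. Also $d\varrho\le8en$. Hence $\sum_{k>k_1}t_k\le Cn2^{-k_1}\to0$, and Lemma 3 completes the proof. $\square$

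**Proof of Proposition 1.** Part (ii) follows from Lemma 3 with $\Gamma=0$, since (7) gives $\sum t_k\le Cdu$.

For (i), whiten the centered second sample. Its covariance becomes $I+D$, where $D=\Sigma_1^{-1/2}\Delta\Sigma_1^{-1/2}$ and $\|D\|\le1/4$. The U-statistic studied by Cai and Ma (2013) then has mean $\|D\|_F^2$ and variance at most $C(p^2/n^2+\|D\|_F^2/n)$. By Chebyshev's inequality, it suffices to show that $\|D\|_F^2\ge cpd\delta^2$ with probability at least $1-\beta/2$.

By (5), $\|\Delta\|_F^2\ge pd\delta^2/2$ with probability tending to one, and $\mathsf E\,\mathrm{tr}\Delta^4\le Cpd^2\delta^4$. Let $\Pi$ project onto the eigenvectors of $\Sigma_1$ with eigenvalue at most $K/\eta$. Its corank is at most $\eta p$, so

$$(K/\eta)^2\|D\|_F^2\ge\|\Pi\Delta\Pi\|_F^2\ge\|\Delta\|_F^2-2(\eta p\,\mathrm{tr}\Delta^4)^{1/2}.$$

Markov's inequality and a small constant $\eta$ give the claim. $\square$

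### 6.4 Proofs of the Lemmas

**Proof of Lemma 1.** Hölder's inequality gives $\mathsf E|W|\ge(\mathsf EW^2)^{3/2}/(\mathsf EW^4)^{1/2}$. Also

$$\mathsf E|W|/2=\mathsf EW_+\le\{\mathsf EW^2\,\mathsf P(W\ge0)\}^{1/2}.$$

This proves the first claim. The second follows from Gaussian hypercontractivity, which states that $\mathsf EW^4\le9^l(\mathsf EW^2)^2$ for polynomials of degree at most $l$. $\square$

**Proof of Lemma 2.** Consider one summand $g(N)$. For $|z|\le k$ we have $|g(z)|\le C\rho$. For $|z|>k$, interpolation at $0,\dots,k$ gives $|g(z)|\le C|z|^k\max_{1\le j\le k}|g(j)|$. Moreover,

$$\mathsf E|N|^{4k}I\{|N|>k\}\le C\lambda^k\le C'\min_{1\le j\le k}\mathsf P(N=j).$$

Together these bounds give $\mathsf Eg^4\le C\rho^2\mathsf Eg^2$. Since $g(0)=0$, the Cauchy–Schwarz inequality gives $\mathrm{var}(g)\ge\mathsf P(N=0)\,\mathsf Eg^2\ge e^{-1}\mathsf Eg^2$.

With $\sigma^2=\mathrm{var}(W)$, it follows that $\mathsf E(W-\mathsf EW)^4\le3\sigma^4+C\rho^2\sigma^2$. If $\sigma^2\ge C\rho^2$, apply Lemma 1. Otherwise apply Chebyshev's inequality. $\square$

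**Proof of Lemma 3.** Let $\phi$ be the density of a $2n\times p$ matrix with iid $N(0,1/2)$ entries. Let $\xi_i$ be the standardized second-sample part of column $i$. In terms of the Hermite polynomials $\mathrm{He}_\nu$, indexed by multi-indices $\nu\in\mathbb N_0^n$,

$$\frac{(\partial_i\cdot\partial_j)^k\phi}{\phi}=2^k\sum_{\nu_1+\dots+\nu_n=k}\frac{k!}{\nu!}\,\mathrm{He}_\nu(\xi_i)\,\mathrm{He}_\nu(\xi_j),\qquad i\ne j.\tag{16}$$

Under $\phi$, these functions are orthogonal for distinct unordered pairs, and each has squared norm $4^kk!^2\binom{n+k-1}k$. The density $Q$ is a convolution of $\phi$ with a probability measure, and convolution contracts the $L^1$ norm. This proves (7).

Now condition on the number of changes in (5) and add them one at a time. Stop if the spectral norm of the partial sum exceeds $1/4$. The stopped sum has norm at most $1/2$. By Lévy's inequality for sums of independent symmetric vectors, the probability of stopping is at most $2\mathsf P(\|\Delta\|>1/4)$. Using the stopped sum in place of the conditioned $\Delta$ therefore changes $P_1$ by $o(1)$ in total variation.

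Suppose that the current sum is $A$, with $\|A\|\le1/4$, and the next change is $E=\pm\delta(e_ie_j^T+e_je_i^T)$. The density of the data then changes by $(Q_E-Q)*\phi_A$. Here $Q_E$ is $Q$ with $E$ added to the second covariance matrix, and $\phi_A$ is the normal density with covariance matrices $I/2$ and $I/2+A$. Mehler's expansion gives

$$Q_E=\sum_{k\ge0}\frac{(\pm\delta)^k}{k!}(\partial_i\cdot\partial_j)^kQ.$$

The series converges in $L^1$ by (16), because $2\delta<1$.

The sign and position of $E$ are independent of $A$. Averaging over them removes the odd terms, and bounds the $L^1$ change in one step by

$$\frac1{p(p-1)}\sum_{k=2,4,\dots}\frac{\delta^k}{k!}\|\mathcal L_kQ\|_{L^1}.$$

The expected number of steps is at most $d(p-1)/2$. Summing over the steps proves the lemma. $\square$

**Proof of Lemma 4.** For $\mathbf l\in[n]^k$, put $D_{\mathbf l}=\sum_i\partial_{il_1}\cdots\partial_{il_k}$. Then

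$$\mathcal L_k=\sum_{\mathbf l}D_{\mathbf l}^2-\sum_i(\partial_i\cdot\partial_i)^k.$$

For $i=j$, formula (16) holds with $\mathrm{He}_{2\nu}(\xi_i)$ in place of the product. Orthogonality and $(2\nu)!\le4^k\nu!^2$ give

$$\Big\|\sum_i(\partial_i\cdot\partial_i)^kQ\Big\|_{L^1}\le4^kk!\,n^{k/2}\sqrt p.\tag{17}$$

Let $G$ be a $2n\times r$ standard normal matrix, and put $A=\kappa G/\sqrt r$. Let $F$ be the density of $Z=AV+\Xi$, where $\Xi$ has iid $N(0,1/4)$ entries and $G,V,\Xi$ are independent. Then $Q$ is the convolution of $F*F$ with a probability measure.

Define the vector $s=(D_{\mathbf l}F/F)_{\mathbf l}$ and the matrix $\mathcal I=\mathsf E\,s(Z)s(Z)^T$. Let $Z'$ be an independent copy of $Z$. Placing one factor $D_{\mathbf l}$ on each copy of $F$ gives

$$\Big\|\sum_{\mathbf l}D_{\mathbf l}^2Q\Big\|_{L^1}\le\mathsf E|\langle s(Z),s(Z')\rangle|\le\|\mathcal I\|_F.\tag{18}$$

Suppose that a random vector $W$ satisfies $\mathsf ED_{\mathbf l}g(Z)=\mathsf EW_{\mathbf l}g(Z)$ for all smooth compactly supported $g$. Since $k$ is even, $s(Z)=\mathsf E(W\mid Z)$, and so $\mathcal I\preceq\mathsf EWW^T$. We use two such vectors.

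First, integrate by parts in $\Xi$. This gives $2^k$ times a sum of $p$ independent standard Hermite tensors of order $k$. Hence

$$\mathcal I\preceq\Lambda I,\qquad\Lambda=4^kk!\,p.\tag{19}$$

Second, let $A^+=A^T(AA^T)^{-1}$. Differentiating column $i$ of $Z$ in a direction $y$ is the same as differentiating $v_i$ in the direction $A^+y$. Integrate by parts in $V$, substitute (8), and integrate by parts in $T_k$. We obtain as $W$ the second-sample coordinates of

$$\{(A^+)^T\}^{\otimes k}W_0,\qquad W_0=-\nabla_{T_k}\log\pi(T)+\sum_ie_T(v_i).$$

Integrating the identity in (8) over $v$ shows that $\mathsf E(e_T(v_i)\mid T)=0$. Thus $\mathsf EW_0W_0^T\preceq aI+p\,\mathsf Ee_Te_T^T$.

Proposition 10.4 of Halko, Martinsson, and Tropp (2011) gives

$$\mathsf P\{\|G^+\|\ge e\sqrt r\,z/(2n+1)\}\le z^{-(2n+1)},\qquad z\ge1.$$

Hence $\mathsf E\|A^+\|^{2k}\le C^k$ for $k\le n$. Since $A$ is independent of $W_0$,

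$$\mathcal I\preceq C^kaI+B_0,\qquad B_0\succeq0,\quad\mathrm{tr}B_0\le C^kp\zeta.\tag{20}$$

By (19) and (20), the ordered eigenvalues satisfy $\lambda_j(\mathcal I)\le\min\{\Lambda,\,C^ka+\lambda_j(B_0)\}$. Therefore $\lambda_j(\mathcal I)^2\le4C^{2k}a^2+2\Lambda\lambda_j(B_0)$. Summing over the $n^k$ eigenvalues gives

$$\|\mathcal I\|_F\le(Ck)^k(n^{k/2}a+p\sqrt\zeta).$$

Together with (17) and (18), this proves the lemma. $\square$

**Proof of Lemma 5.** Constants depend only on $k$. Let $H_k=\nabla^k\varphi/\varphi$, where $\varphi$ is the standard normal density on $\mathbb R^r$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,36]$ and to zero on $[49,\infty)$. Put

$$h(t)=\chi(|t|^2/r)H_k(t).$$

The tensor $H_k(t)$ is a signed sum of boundedly many products of copies of $t$ and of the identity matrix. Hence, for unit vectors $y_j$ and $l\le k+1$,

$$|\partial_{y_1}\cdots\partial_{y_l}h(t)|\le Cr^{(k-l)/2}.\tag{21}$$

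*Step 1: The prior.* On $(\mathbb R^r)^{\otimes k}$, define the seminorm

$$\mathcal N(T)=\max_{2\le l\le k}\ \sup_{t,\,|y|=1}|\langle T,\partial_y^lh(t)\rangle|.$$

Let $Z$ be a standard normal tensor. By (21), the process $\langle Z,\partial_y^lh(t)\rangle$ on $|t|\le7\sqrt r$, $|y|=1$ has increments with standard deviation at most

$$Cr^{(k-l)/2}(|t-t'|/\sqrt r+|y-y'|).$$

It vanishes at $|t|=7\sqrt r$. The Sudakov–Fernique comparison with a linear process in $(t,y)$ gives $\mathsf E\mathcal N(Z)\le Cr^{(k-1)/2}$. Also $\mathcal N(T)\le Cr^{k/2-1}|T|$. We can thus choose $N_0=Cr^{(k-1)/2}$ so that $\mathsf P(\mathcal N(Z)\le N_0)\ge1/2$ and $\mathcal N/N_0$ is 1-Lipschitz.

Put $\vartheta(z)=\min\{1,(2-\mathcal N(z)/N_0)_+\}$. Let $\tilde Z$ have density proportional to $\vartheta^2$ with respect to the law of $Z$. Its Fisher information in a unit direction $y$ is at most

$$2\,\mathsf E(|\langle y,Z\rangle|+2)^2\le20.$$

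Let $\pi$ be the density of $T=\tau\tilde Z/(2N_0)$. Then $\mathcal N(T)\le\tau$, and the last inequality in (8) holds with $a=Cn^{k-1}/\tau^2$.

*Step 2: The densities.* Put $g(t)=\langle T,h(t)\rangle$. Since $\|\nabla^2g\|\le\tau\le1/2$, the function $|t|^2/2+g(t)$ is strongly convex. Define its Legendre transform and the density $f_T$ by

$$U(v)=\sup_t\{v^Tt-|t|^2/2-g(t)\},\qquad f_T(v)=\frac{e^{-U(v)}}{\int e^{-U}}.$$

Let $t=t(v)$ be the maximizer. The function $U$ is smooth and even, and

$$\nabla U=t,\qquad\nabla^2U=\{I+\nabla^2g(t)\}^{-1},\qquad\nabla_TU=-h(t).\tag{22}$$

In particular $\frac23I\preceq\nabla^2U\preceq2I$ and $|t|\le2|v|$. By the concentration property recalled in Section 6.3, $|t|/\sqrt r$ has bounded moments of every fixed order, and $\mathsf P_T(|t|\ge6\sqrt r)\le e^{-cr}$.

The last identity in (22) gives $\nabla_T\log f_T=h(t)-\mathsf E_Th(t)$. Since $\nabla^kf_T/f_T$ has mean zero, the error $e_T$ in (8) is the centered version of

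$$\tilde e_T=\nabla^kf_T/f_T-h(t).$$

*Step 3: The error.* The multilinear operator norms of $\nabla^lg$, $2\le l\le k$, are at most $C\tau$ by polarization. Differentiate the second identity in (22) repeatedly. Every resulting term contains a derivative of $g$ of order at least three. It follows that $\nabla^2U-I$ and $\nabla^lU$, $3\le l\le k$, have operator norms at most $C\tau$.

The Euclidean norm of a tensor of order $l$ on $\mathbb R^r$ is at most $r^{(l-1)/2}$ times its operator norm. Hence

$$|\nabla^2U-I|\le C\tau r^{1/2},\qquad|\nabla^lU|\le C\tau r^{(l-1)/2}\quad(3\le l\le k).\tag{23}$$

By Faà di Bruno's formula,

$$\frac{\nabla^kf_T}{f_T}=\sum_{\mathcal P}\ \bigotimes_{S\in\mathcal P}\big(-\nabla^{|S|}U\big),$$

where $\mathcal P$ ranges over the partitions of $[k]$. The tensor $H_k(t)$ is given by the same sum, with the same first derivative $t$, with $\nabla^2U$ replaced by $I$, and with all higher derivatives replaced by zero. Each term of the difference therefore contains a factor bounded by (23), and

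$$|\nabla^kf_T/f_T-H_k(t)|\le C\tau r^{-1/2}(\sqrt r+|t|)^k.$$

Moreover, $h(t)=H_k(t)$ unless $|t|\ge6\sqrt r$. Consequently

$$\mathsf E_T|e_T|^2\le\mathsf E_T|\tilde e_T|^2\le C\tau^2r^{k-1}+Ce^{-cr}.$$

This is the required bound for $k\ge4$.

If $k=2$, then $g$ is quadratic on $|t|<6\sqrt r$. On that set $\tilde e_T=I-\nabla^2U$ is a constant matrix. Subtracting this constant before bounding the variance gives $\mathsf E_T|e_T|^2\le Ce^{-cr}$. $\square$
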